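# On the Exact Limits of Convolutional Approximations to Linear Dimensionality Reduction Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Haupt proved that an $m\times n$ Gaussian matrix is exponentially unlikely to have a partial circulant approximation of relative squared error $\delta<1/8$. We determine the true threshold and the true probability, uniformly over $2\le m\le n$. The optimal error is $1-1/m$ minus a vanishing correction, which we identify with its sharp constant in every regime. For $\delta$ bounded away from $1-1/m$ from below, we compute the probability of error at most $\delta$ to within a factor $1+O(1/n)$. We also extend the negative result to approximations that apply an arbitrary post-processing matrix to $m'$ rows of a circulant matrix, possibly on a restricted set of inputs. On unrestricted inputs, these capture a fraction $\Theta(1/m+m'/n)$ of the energy, and a fraction $(1+o(1))m'/n$ once $mm'/n\to\infty$.

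## I. Introduction

Many data processing pipelines begin by multiplying each data vector by a wide matrix $A\in\mathbb R^{m\times n}$. Principal component analysis, discriminant analysis and compressed sensing all use such *linear dimensionality reduction* (LDR) operators. A dense operator costs about $mn$ operations per vector, while a circular convolution followed by subsampling costs $O(n\log n)$. We ask how much of a typical operator can be reproduced by the cheaper one.

### A. Problem Statement and Our Contributions

A *partial circulant* matrix is a product $\mathbf{SC}$, where $\mathbf C$ is a real $n\times n$ circulant matrix and $\mathbf S$ selects $m$ distinct rows in any order. The optimal relative error is
$$\mathcal E(A)=\min_{\mathbf S,\mathbf C}\frac{\|A-\mathbf{SC}\|_F^2}{\|A\|_F^2}.$$
The main theorem of Jain and Haupt [1] says that if $A$ has iid $\mathcal N(0,1)$ entries, $2\le m\le n$, and $n$ is large, then
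$$\Pr(\mathcal E(A)\le\delta)=O\big(e^{-c(\delta)mn}\big)\qquad\text{for }\delta<1/8. \tag{1}$$
Their proof gives an exponent $c(\delta)<(1-2\sqrt{2\delta})/128$.

Our first contribution is the sharp form of (1). The threshold $1/8$ becomes $1-1/m$, and the upper bound becomes an asymptotic equality. We also find the second-order term in the typical value of $\mathcal E(A)$, which measures the gain from optimizing $\mathbf S$. This term changes form at $m\asymp n/\log n$. The upper bounds on probabilities come from a union bound, as in [1]. The main work is to prove matching lower bounds, since the errors for different choices of $\mathbf S$ can be strongly dependent.

Our second contribution concerns the model $AX\approx\mathbf{PSC}X$, which was proposed and tested numerically in [1] as a way around (1). Here $\mathbf S$ selects $m'$ rows, $\mathbf P\in\mathbb R^{m\times m'}$ is arbitrary, and the columns of $X$ are representative inputs. We prove a negative result for this model for every fixed $X$, and show that it is sharp when $X$ is the identity.

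### B. Connections to Existing Work

We know of no previous sharpening of (1). We start from the observation in [1, Lemma II.1] that minimizing the error amounts to maximizing the norm of a sum of shifted rows, called there the *Rubik's score*.

The same objective, without the requirement of distinct shifts, arises in multi-reference alignment [2]. Romanov, Bendory and Ordentlich [3] found a phase transition in the high-dimensional sample complexity of that problem. Exact recovery of the shifts is studied in [4] and, for fixed signal length, in [5]. Those works assume that a signal is present. The "Einstein from noise" analysis [6] treats pure noise, but aligns it to a fixed template. Here the data are pure noise, the template is optimized, and the dimension grows.

Several of our techniques have precedents. Comparison with a planted model is familiar from random constraint satisfaction [7]. Boosting a small probability by concentration goes back to Frieze [8]. Our truncation over subsets of rows is in the spirit of the multivariate covering lemma [9] and of work on random graph alignment [10].

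For the post-processed model, we use decoupling and a self-bounding inequality, as in [11], with a covering bound for an algebraic set. The general covering bounds of [12] contain a logarithm of the ambient dimension. We avoid it by using volume estimates for complex varieties, a tool applied to condition numbers by Demmel [13].

### C. Outline

Section II gives the sharp result for partial circulant matrices, and Section III treats post-processing and restricted inputs. Section IV lists some remaining questions. The proofs are in the Appendix.

### D. Preliminaries

Vectors in $\mathbb R^n$ are rows, and $a_1,\dots,a_m$ are the rows of $A$. The orthogonal matrix $L$ shifts a row vector circularly one place to the left. Thus the circulant matrix with first row $z$ has rows $zL^{-s}$, $s\in\mathbb Z_n$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms. Unless stated otherwise, $A$ has iid $\mathcal N(0,1)$ entries.

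The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $O$, $o$ and $\asymp$ refer to $n\to\infty$ and are uniform in $2\le m\le n$. Put
$$N=\frac{(n-1)!}{(n-m)!},\quad H=\log N,\quad \ell=\log n,\quad \gamma=\sqrt{\frac{\log\ell}{\ell}},\quad \phi(b)=b-\log(1+b).$$
Since $((n-1)/e)^{m-1}\le N\le n^{m-1}$, we have $H=(m-1)(\ell+O(1))$.

## II. A Sharp Approximation Result for Partial Circulant Matrices

For fixed $\mathbf S$, the matrices $\mathbf{SC}$ form an $n$-dimensional subspace of $\mathbb R^{m\times n}$, which gives an expected relative error of $1-1/m$. We measure improvements on this value by writing
$$\delta_b=1-\frac{1+b}{m},\qquad 0\le b<m-1.$$
Let $q(b)$ be the probability that a fixed $n$-dimensional subspace gives relative error at most $\delta_b$. Define the convex increasing function
$$I(b)=-\frac n2\left[\log(1+b)+(m-1)\log\Big(1-\frac b{m-1}\Big)\right],$$
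and let $b_*$ be the solution of $I(b_*)=H$.

**Lemma II.1.** *We have*
$$\phi(b_*)=\big(1+O(1/\ell)\big)\frac{2(m-1)^2\ell}{mn},\qquad \frac{nb_*^2}{1+b_*}\asymp H,\qquad \frac{b_*}{m}\asymp\sqrt{\frac{\ell}{mn}}+\frac\ell n. \tag{2}$$
*Uniformly for $b_*\le b<m-1$,*
$$q(b)=\Big(1+O\Big(\frac1n+\frac1{I(b)}\Big)\Big)\sqrt{\frac{m-1}{\pi mn}}\;\frac{e^{-I(b)}}{b}. \tag{3}$$

The partial circulant matrices form a union of $N$ such subspaces. Our main theorem shows that the union bound over them gives the correct answer.

**Theorem II.1.** *There are absolute constants $c,C,n_0>0$ such that the following hold for $n\ge n_0$ and $2\le m\le n$.*

*(a) If $C\sqrt\gamma\le\varepsilon\le1$, then with probability at least $1-3e^{-c\varepsilon^2m\log n}$,*
$$1-\frac1m-(1+\varepsilon)\frac{b_*}{m}\;\le\;\mathcal E(A)\;\le\;1-\frac1m-(1-\varepsilon)\frac{b_*}{m}.$$

*(b) If $b_*\le b<m-1$, then*
$$N^{1-C\gamma}q(b)\le\Pr(\mathcal E(A)\le\delta_b)\le Nq(b).$$

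*(c) If $Cb_*\le b<m-1$, then*
$$(1-C/n)\,Nq(b)\le\Pr(\mathcal E(A)\le\delta_b)\le Nq(b).$$

Since $b_*/m\to0$, substituting $b=m(1-\delta)-1$ into (c) and (3) gives the exact counterpart of (1).

**Corollary II.1.** *Fix $\epsilon>0$. Uniformly over $2\le m\le n$ and $0<\delta\le1-1/m-\epsilon$,*
$$\Pr(\mathcal E(A)\le\delta)=\big(1+O_\epsilon(1/n)\big)\frac{(n-1)!}{(n-m)!}\sqrt{\frac{m-1}{\pi mn}}\;\frac{\big(m(1-\delta)\big)^{n/2}}{m(1-\delta)-1}\left(\frac{m\delta}{m-1}\right)^{n(m-1)/2}.$$

In particular, as $m\to\infty$, the true exponent in (1) is $\frac12\log(1/\delta)$ for every $\delta\in(0,1)$. At $\delta=0.1$ this is about $1.15$, whereas the exponent obtained in [1] is below $0.001$.

The typical error follows from (a) and (2), using $\phi(b)\sim b^2/2$ at zero and $\phi(b)\sim b$ at infinity.

**Corollary II.2.** *With probability tending to one,*
$$1-\frac1m-\mathcal E(A)=(1+o(1))\times\begin{cases}2\left(1-\frac1m\right)\sqrt{\dfrac{\log n}{mn}},& m\log n/n\to0,\\[2mm] \phi^{-1}(2\alpha)/m,& m\log n/n\to\alpha\in(0,\infty),\\[1mm] 2\log n/n,& m\log n/n\to\infty.\end{cases}$$

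## III. A Negative Result for Generalized "Data-Driven" Approximations

Fix $1\le m'\le n$ and a matrix $X\in\mathbb R^{n\times p}$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. The energy captured by the best generalized approximation is
$$R(A;X)^2=\|AX\|_F^2-\inf_{\mathbf P,\mathbf S,\mathbf C}\|AX-\mathbf{PSC}X\|_F^2.$$
Here $\mathbf S$ selects $m'$ rows. No bound is imposed on the entries or the conditioning of $\mathbf P$ and $\mathbf C$.

**Theorem III.1.** *For every $u>0$, with probability at least $1-e^{-u}$,*
$$R(A;X)\le\Big(m\sum_{j\le m'}\sigma_j^2\Big)^{1/2}+\sigma_1\left(C\sqrt{n\log\Big(2+\frac{mm'}{n}\Big)}+\sqrt{2u}\right).$$

The square of the first term is the expected energy retained by projecting the inputs onto their top $m'$ principal directions. That projection does not depend on $A$. The second term limits what can be gained beyond it by adapting the convolution to $A$.

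When $X$ is the identity, let $\mathcal E_{m'}(A)=1-R(A;X)^2/\|A\|_F^2$ denote the optimal relative error.

**Corollary III.1.** *With probability at least $1-Ce^{-cn}$,*
$$1-\mathcal E_{m'}(A)\asymp\frac1m+\frac{m'}n,\qquad \left|\sqrt{1-\mathcal E_{m'}(A)}-\sqrt{\frac{m'}n}\right|\le C\sqrt{\frac{\log(2+mm'/n)}{m}}.$$
*Moreover, for each $\epsilon\in(0,1)$ and all $m\ge m_0(\epsilon)$,*
$$\Pr\Big(\mathcal E_{m'}(A)\le1-\frac{m'}n-\epsilon\Big)\le3e^{-c\epsilon^2mn}.$$

Thus (1) survives post-processing, with threshold $1-m'/n$. When $mm'/n\to\infty$, the captured fraction is $(1+o(1))m'/n$. This is what one obtains by keeping $m'$ columns of $A$ and discarding the rest.

## IV. Discussion and Conclusions

For Gaussian operators, we have located the partial circulant approximation threshold to second order and computed the probability of doing better. We have also shown that, for large $m$, reaching a fixed error $\delta<1$ on unrestricted inputs requires a post-processor with $(1-\delta-o(1))mn$ entries. This is consistent with the favorable experiments in [1], where $A$ is built from $X$ and so falls outside Theorem III.1.

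We have not determined the limiting distribution of the fluctuations of $\mathcal E(A)$, or the best constant in the range $b\ge Cb_*$ of Theorem II.1(c). By scale invariance, Section II holds for any spherically symmetric law on nonzero matrices. We leave general independent entries open.

## Appendix

We use the following standard facts [14], [15].

- A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\lambda\sqrt{2u}$ with probability at most $e^{-u}$.
- For a standard Gaussian $g\in\mathbb R^d$, we have $\Pr(|\|g\|-\sqrt d|\ge s)\le2e^{-cs^2}$.
- (Lévy) A 1-Lipschitz function of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$ differs from its median by at least $s$ with probability at most $2e^{-cs^2}$.
- If $y\sim\mathcal N(\mu,\mathrm{Id})$ and $Q$ is symmetric, then with probability at least $1-2e^{-u}$,
$$\langle y,Qy\rangle\le\operatorname{tr}Q+\langle\mu,Q\mu\rangle+2\|Q\|_F\sqrt u+2\|Q\|_{\rm op}u+\sqrt{8u}\,\|Q\mu\|. \tag{4}$$

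Inequality (4) combines the Bernstein bound for a Gaussian quadratic form with the Gaussian tail bound for the linear term.

### A. Proof of Lemma II.1

We have
$$I'(b)=\frac n2\cdot\frac{m}{m-1-b}\,\phi'(b),\qquad \frac{b^2}{2(1+b)}\le\phi(b)\le\frac{b^2}{1+b}. \tag{5}$$
Hence $I(b)\asymp nb^2/(1+b)$ for $b\le(m-1)/2$. At $b=(m-1)/2$ this has order $mn$, which exceeds $H$ for large $n$. So $b_*\le(m-1)/2$, and the last two claims in (2) follow. In particular, $b_*/(m-1)=O(\sqrt{\ell/n})$. Integrating (5) now gives
$$H=\big(1+O(\sqrt{\ell/n})\big)\frac{nm}{2(m-1)}\phi(b_*),$$
which proves the first claim.

The fraction of $\|A\|_F^2$ in a fixed $n$-dimensional subspace has the $\mathrm{Beta}(n/2,n(m-1)/2)$ law. Write this fraction as $(1+b)/m$. By Stirling's formula for the normalizing constant, the density of $b$ on $(0,m-1)$ is
$$\big(1+O(1/n)\big)\sqrt{\frac{n(m-1)}{4\pi m}}\,\frac{m\,e^{-I(b)}}{(1+b)(m-1-b)}=\big(1+O(1/n)\big)\sqrt{\frac{m-1}{\pi mn}}\,\frac{I'(b)e^{-I(b)}}{b}.$$
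Define $b(u)$ by $I(b(u))=I(b)+u$. Then
$$q(b)=\big(1+O(1/n)\big)\sqrt{\frac{m-1}{\pi mn}}\,e^{-I(b)}\int_0^\infty\frac{e^{-u}}{b(u)}\,du.$$
Convexity and $I(0)=0$ give $b\le b(u)\le b(1+u/I(b))$. The integral therefore lies between $(1-1/I(b))/b$ and $1/b$, which proves (3). ∎

### B. Proof of Theorem II.1

We express the loss in the union bound through the number of alignments that beat a planted one, and then bound that number.

#### 1) Notation

For $h\in\mathbb Z_n^m$, let $V_h$ be the space of matrices with rows $zL^{-h_1},\dots,zL^{-h_m}$, where $z\in\mathbb R^n$. Adding a constant to $h$ does not change $V_h$, so we work in $\mathcal Z=\{h:h_1=0\}$. The partial circulant matrices form the union of the $V_f$ over the set $\mathcal F\subset\mathcal Z$ of vectors with distinct entries. Note that $|\mathcal F|=N$.

Let $\Pi_h$ be the orthogonal projection onto $V_h$, and put $Q_h=m\Pi_h-\mathrm{Id}$. Then
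$$\|\Pi_hA\|_F^2=\frac1m\Big\|\sum_ia_iL^{h_i}\Big\|^2,\qquad (Q_hA)_i=\sum_{j\ne i}a_jL^{h_j-h_i}.$$
Set
$$Y_h=\langle A,Q_hA\rangle,\qquad B_h=\frac{Y_h}{\|A\|_F^2},\qquad B=\max_{f\in\mathcal F}B_f.$$
We have $\mathcal E(A)=1-(1+B)/m$ and $\Pr(B_h\ge b)=q(b)$. The upper bounds in (b) and (c) follow from the union bound.

Let $D_h$ count the ordered pairs $(i,j)$ with $h_i\ne h_j$. Since $\operatorname{tr}L^s=0$ for $s\ne0$ in $\mathbb Z_n$,
$$\operatorname{tr}Q_h=0,\quad \|Q_h\|_{\rm op}\le m,\quad \|Q_h\|_F^2=nm(m-1),\quad \operatorname{tr}(Q_0Q_h)=n\big(m(m-1)-D_h\big). \tag{6}$$

#### 2) Reduction to a planted model

For $\beta>0$, let $\Pr_\beta$ be the law under which $a_i=x+\xi_i$. Here the $\xi_i$ are independent standard Gaussian vectors, and $x$ is independent of them and uniform on the sphere
$$\|x\|^2=\rho:=\frac{n\beta}{m-1}.$$
Define
$$r(A)=\#\{h\in\mathcal Z:B_h\ge B_0\}.$$

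**Lemma A.1.** *For $K\ge1$, $\beta>0$ and $0<b<m-1$,*
$$\Pr(B\ge b)\ge\frac{Nq(b)}{K}\,\Pr\nolimits_\beta(r\le K,\ B_0\le b).$$

*Proof.* Call $f\in\mathcal F$ *leading* if $B_f\ge b$ and at most $K$ elements $g\in\mathcal F$ have $B_g\ge B_f$. There are at most $K$ leading elements, as one sees by considering one with the lowest score. There are none unless $B\ge b$.

The substitution $a_i\mapsto a_iL^{f_i}$ preserves the Gaussian law, and the score of $g$ before it equals the score of $g-f$ after it. Taking the expected number of leading elements gives
$$K\Pr(B\ge b)\ge N\Pr(B_0\ge b,\ r\le K). \tag{7}$$

Write $A=\|\Pi_0A\|_F(E_1+\lambda E_2)$, with $\lambda>0$ and unit vectors $E_1\in V_0$, $E_2\in V_0^\perp$. Under both $\Pr$ and $\Pr_\beta$, the components of $A$ in $V_0$ and $V_0^\perp$ are independent and spherically symmetric. Hence $E_1,E_2,\lambda$ are independent, and $E_1,E_2$ are uniform. Also, $B_0=m/(1+\lambda^2)-1$ decreases in $\lambda$.

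The inequality $B_h\ge B_0$ is equivalent to $\operatorname{dist}(E_1+\lambda E_2,V_h)\le\lambda$. By the triangle inequality, it remains true when $\lambda$ increases. Therefore
$$\psi(\lambda)=\Pr\nolimits_{E_1,E_2}\big(r(E_1+\lambda E_2)\le K\big)$$
is nonincreasing. If $\lambda_b$ corresponds to $B_0=b$, then
$$\Pr(B_0\ge b,\ r\le K)\ge q(b)\psi(\lambda_b),\qquad \Pr\nolimits_\beta(r\le K,\ B_0\le b)\le\psi(\lambda_b).$$
Combining these with (7) proves the lemma. ∎

We record three estimates under $\Pr_\beta$. Let $M$ be the matrix with every row equal to $x$.

First, with $\eta=C\sqrt{\ell/n}$, the event
$$\mathcal G=\{|\langle x,xL^s\rangle|\le\eta\rho\text{ for all }s\ne0\}$$
has probability $1-O(1/n)$; compare [3, Lemma 4.1]. To see this, write $x=\sqrt\rho\,g/\|g\|$ with $g$ standard Gaussian. Apply (4) to $g$ with $u=2\ell$, for $Q=\pm(L^s+L^{-s})/2$ and for $Q=-\mathrm{Id}$.

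Second, $\langle M,Q_0M\rangle=mn\beta$ and $\|Q_0M\|_F\le m\sqrt{n\beta}$. If $\beta\ge b_*/2$, then $n\beta^2/(1+\beta)\ge cH$ by (2). Applying (4) to $\pm Q_0$, conditionally on $x$, gives
$$\Pr\nolimits_\beta\left(\Big|\frac{Y_0}{mn\beta}-1\Big|>C\Big(\sqrt{\frac uH}+\frac uH\Big)\right)\le4e^{-u}. \tag{8}$$

Third, (4) with $Q=-\mathrm{Id}$ and $u=\ell$ gives
$$\Pr\nolimits_\beta\big(\|A\|_F^2<mn-2\sqrt{mn\ell}-4\ell\big)\le2/n. \tag{9}$$

#### 3) Counting competing alignments

**Lemma A.2.** *If $C_1$ is a sufficiently large absolute constant and $\beta=C_1b_*$, then $\Pr_\beta(r=1)=1-O(1/n)$.*

*Proof.* Condition on $x\in\mathcal G$. Let $h\in\mathcal Z\setminus\{0\}$, and suppose its most frequent value occurs $m-k$ times. For each $k\ge1$ there are at most $\binom mkn^k\le n^{2k}$ such vectors. Every $d_i=\#\{j:h_j\ne h_i\}$ is at least $k$, so $D_h=\sum_id_i\ge mk$.

For $Q=Q_h-Q_0$, the event $\mathcal G$ and (6) give
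$$\langle M,QM\rangle\le-\tfrac12\rho D_h,\qquad \|Q\|_F^2=2nD_h,\qquad \|QM\|_F^2\le4\rho\sum_id_i^2\le4\rho mD_h.$$
Apply (4) with $u=4k\ell\le4D_h\ell/m$. Except with probability $2n^{-4k}$,
$$Y_h-Y_0\le D_h\Big[-\frac\rho2+C\Big(\sqrt{n\ell/m}+\ell+\sqrt{\rho\ell}\Big)\Big].$$
By (2), $\rho\ge cC_1(\sqrt{n\ell/m}+\ell)$. The right side is therefore negative if $C_1$ is large. The failure probabilities sum to at most $\sum_{k\ge1}2n^{-2k}=O(n^{-2})$. ∎

**Lemma A.3.** *If $\beta=(1-\gamma)b_*$, then $\Pr_\beta(r\le e^{C\gamma H})=1-o(1)$.*

*Proof.* We construct an event $\Omega$ of probability $1-o(1)$ such that
$$\mathbb E_\beta[r\mathbf 1_\Omega]\le e^{O(\gamma H)}. \tag{10}$$
Markov's inequality then proves the lemma, since $\gamma H\to\infty$.

*Case 1: $m\le\ell^3$.* Put $T=2(m-1)\sqrt{mn\ell}$. By (2), $mn\beta=(1+O(\gamma))T$ and $\rho=O(\sqrt{n\ell})$. For $u=\sqrt{\log\ell}$ we have $\sqrt{u/H}=o(\gamma)$. So (8) shows that, for a suitable constant $C_2>0$, the event
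$$\Omega=\mathcal G\cap\{Y_0\ge(1-C_2\gamma)T\}$$
has probability $1-o(1)$.

Let $h\in\mathcal Z$ take $v+1$ distinct values, where $1\le v\le m-1$. There are at most $m^mn^v$ such vectors. Put $\theta=1-D_h/(m(m-1))$. The number of pairs with equal values is largest when $v$ of the values occur only once. Hence
$$0\le\theta\le\frac{(m-v)(m-1-v)}{m(m-1)}\le\frac{m-1-v}{m-1+v},$$
where the last step uses $(m-v)(m-1+v)=m(m-1)+v-v^2$. It follows that
$$\frac{1-\theta}{1+\theta}\ge\frac{v}{m-1}. \tag{11}$$

Let $Q=Q_h-\theta Q_0$. On $\Omega\cap\{B_h\ge B_0\}$ we have
$$\langle A,QA\rangle\ge(1-C_2\gamma)(1-\theta)T. \tag{12}$$
For $x\in\mathcal G$,
$$\|Q\|_F^2=nm(m-1)(1-\theta^2),\qquad \langle M,QM\rangle\le\eta m^2\rho,\qquad \|QM\|_F\le2m\sqrt{m\rho}.$$
Apply (4), given $x$, with
$$u=(1-2C_2\gamma)^2\,\frac{1-\theta}{1+\theta}\,(m-1)\ell.$$
The term $2\|Q\|_F\sqrt u$ equals $(1-2C_2\gamma)(1-\theta)T$. The other terms total at most $n^{1/4}\ell^{C}$. This is $o(\gamma(1-\theta)T)$, because $(1-\theta)T\ge\sqrt n$ by (11).

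Thus (12) has conditional probability at most $2e^{-u}$, which is at most $2n^{-(1-4C_2\gamma)v}$ by (11). Summing over $h$ gives
$$\mathbb E_\beta[r\mathbf 1_\Omega]\le1+2m^{m+1}e^{4C_2\gamma m\ell}.$$
Since $\log m\le3\gamma^2\ell$, this proves (10).

*Case 2: $m>\ell^3$.* By (2) and (5),
$$\beta=O(\ell),\quad m\rho=\big(1+O(\ell^{-3})\big)n\beta,\quad \frac{n\beta^2}{1+\beta}\asymp H,\quad \frac n2\phi(\beta)=m\ell+O(\gamma H). \tag{13}$$

Call a value of $h$ *heavy* if it occurs more than $m/\ell^2$ times. Let $J$ be the set of rows with heavy values, and call $(J,h|_J)$ the *pattern* of $h$. There are at most $\ell^2$ heavy values, so the number of patterns is at most
$$n^{\ell^2}(1+\ell^2)^m\le e^{C\gamma^2H}. \tag{14}$$

Put $t=|J|/m$. Then $\|\Pi_hA\|_F=\|y+w+\zeta\|$, where
$$y=\frac1{\sqrt m}\sum_{i\in J}a_iL^{h_i},\qquad w=\frac1{\sqrt m}\sum_{i\notin J}xL^{h_i},\qquad \zeta=\frac1{\sqrt m}\sum_{i\notin J}\xi_iL^{h_i}.$$
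Given $x$, the vectors $y\sim\mathcal N(\mu,t\,\mathrm{Id})$ and $\zeta\sim\mathcal N(0,(1-t)\mathrm{Id})$ are independent, and $\|\mu\|^2\le t^2m\rho$.

Values outside $J$ occur at most $m/\ell^2$ times and differ from all values in $J$. On $\mathcal G$ we therefore have $\|w\|^2\le(\ell^{-2}+\eta)m\rho$ and $|\langle\mu,w\rangle|\le\eta m\rho$. By (13),
$$\beta\big(\|w\|^2+|\langle\mu,w\rangle|\big)=O(n\beta^2/\ell^2)=O(H/\ell). \tag{15}$$

The vector $y$ depends on $h$ only through its pattern. By Gaussian concentration and (14), with probability $1-o(1)$ every pattern satisfies
$$\|y\|\le\sqrt{tn+t^2m\rho}+C\gamma\sqrt{tH}.$$
Squaring and using (13) gives $\|y\|^2\le tn(1+t\beta)+C\gamma tn\beta$. Put $\kappa=\beta/(1+t\beta)$. Since $\kappa t\le\beta/(1+\beta)$, we obtain
$$\kappa\|y\|^2\le tn\beta+C\gamma H. \tag{16}$$

Next, $\|\Pi_0A\|_F^2$ has mean $n+m\rho\ge n(1+\beta)$ and variance $2n+4m\rho$. By Chebyshev's inequality and (13),
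$$\|\Pi_0A\|_F^2\ge n(1+\beta)-\gamma n\beta \tag{17}$$
holds except with probability $O(1/(\gamma^2H))=o(1)$. Let $\Omega$ be the event that $\mathcal G$ and (17) hold, and that (16) holds for all patterns.

Fix $h$ and $x\in\mathcal G$, and put $\tau=\beta/(1+\beta)$. Gaussian integration gives
$$\mathbb E_\zeta\,e^{\tau\|y+w+\zeta\|^2/2}=\Big(\frac{1+\beta}{1+t\beta}\Big)^{n/2}e^{\kappa\|y+w\|^2/2}.$$
Now integrate over the $y$ that satisfy (16). Using $\kappa\le\beta$, $\kappa t\le1$ and (15),
$$\begin{aligned}\mathbb E_y\big[\mathbf 1_{(16)}\,e^{\kappa\|y+w\|^2/2}\big]&\le\exp\Big(\frac{tn\beta}2+C\gamma H+\kappa\langle\mu,w\rangle+\frac{\kappa+\kappa^2t}2\|w\|^2\Big)\\&\le\exp\Big(\frac{tn\beta}2+O(\gamma H)\Big).\end{aligned}$$

On $\Omega\cap\{B_h\ge B_0\}$, (17) implies $\tau\|\Pi_hA\|_F^2\ge n\beta-O(\gamma H)$. Markov's inequality yields
$$\Pr\nolimits_\beta(\Omega,\ B_h\ge B_0)\le\exp\Big(-\frac n2\big[\phi(\beta)-\phi(t\beta)\big]+O(\gamma H)\Big)\le n^{-(1-t)m}e^{O(\gamma H)}.$$
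The last step uses (13) and the convexity bound $\phi(t\beta)\le t\phi(\beta)$. At most $n^{(1-t)m}$ vectors $h$ share a given pattern. Summing over them, and then over the patterns using (14), proves (10). ∎

#### 4) Completing the proof

*Part (c).* Take $\beta=C_1b_*$. By (8) with $u=\ell$ and by (9), we have $B_0\le Cb_*$ with $\Pr_\beta$-probability $1-O(1/n)$. Apply Lemma A.2 and Lemma A.1 with $K=1$.

*Part (b).* Take $\beta=(1-\gamma)b_*$. By (8) with $u=\sqrt{\log\ell}$ and by (9), we have $B_0\le(1+o(\gamma))\beta\le b_*$ with $\Pr_\beta$-probability $1-o(1)$. Lemmas A.1 and A.3 give $\Pr(B\ge b)\ge\frac12N^{1-C\gamma}q(b)$ for $b\ge b_*$. The factor $\frac12$ is absorbed by increasing $C$.

*Part (a).* By (2), $c\sqrt H\le\sqrt n\,b_*\le CH$ and $2b_*<m-1$. So (3) and the convexity of $I$ give
$$\Pr\big(B\ge(1+\varepsilon)b_*\big)\le Ne^{-I((1+\varepsilon)b_*)}\le e^{-\varepsilon H}.$$

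For the other tail, (3) gives $Nq(b_*)\ge c/H$. Part (b) then implies
$$\Pr(B\ge b_*)\ge e^{-C\gamma H}. \tag{18}$$
Rescale $A$ so that it is uniform on the sphere of radius $\sqrt{mn}$, which leaves $B$ unchanged. On this sphere,
$$\sqrt{n(1+B)}=\max_{f\in\mathcal F}\|\Pi_fA\|_F$$
is 1-Lipschitz. By Lévy's inequality and (18), its median is at least $\sqrt{n(1+b_*)}-C\sqrt{\gamma H}$. On the other hand, (2) gives
$$\sqrt{n(1+b_*)}-\sqrt{n(1+(1-\varepsilon)b_*)}\ge\frac{\varepsilon\sqrt n\,b_*}{2\sqrt{1+b_*}}\ge c\varepsilon\sqrt H.$$
If $\varepsilon$ is at least a large constant times $\sqrt\gamma$, a second use of Lévy's inequality gives $\Pr(B\le(1-\varepsilon)b_*)\le2e^{-c\varepsilon^2H}$. Since $H\asymp m\log n$, this proves (a). ∎

### C. Proof of Theorem III.1

Let $\mathcal P$ be the set of orthogonal projections in $\mathbb R^p$ onto the row spaces of the matrices $\mathbf{SC}X$. Minimizing over $\mathbf P$ gives
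$$R(A;X)=\sup_{\Pi\in\mathcal P}\|AX\Pi\|_F.$$
Put $\Lambda=n\log(2+mm'/n)$. We need two classical facts from complex algebraic geometry.

- **Two-homogeneous Bézout bound** [16]. Consider $a+n$ polynomial equations on $\mathbb C^a\times\mathbb C^n$, each of degree at most $d_1$ in the first group of variables and at most $d_2$ in the second. They have at most $\binom{a+n}{n}d_1^ad_2^n$ isolated solutions.
- **Volume bounds** (Lelong; see [17]). Let $\mathcal V$ be an irreducible complex affine variety of dimension $d$. The $2d$-dimensional volume of its intersection with a ball of radius $s$ centered on $\mathcal V$ lies between $\pi^ds^{2d}/d!$ and $\deg(\mathcal V)\,\pi^ds^{2d}/d!$.

**Lemma A.4.** *Fix $Z\in\mathbb R^{m\times p}$. Let $\mathcal T=\{Z\Pi:\Pi\in\mathcal P\}$ and $\varrho=\sup_{\Pi\in\mathcal P}\|Z\Pi\|_F$. For $0<\epsilon\le1$, the set $\mathcal T$ has an $\epsilon\varrho$-net in Frobenius norm of size at most $e^{C\Lambda}\epsilon^{-2n}$.*

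*Proof.* We may assume $\varrho>0$. Fix $\Sigma\subset\mathbb Z_n$ of size $j$, where $1\le j\le m'$. For $z\in\mathbb C^n$, let $W=W(z)$ have rows $zL^{-s}X$, $s\in\Sigma$. On the Zariski open set $U=\{z:\det(WW^T)\ne0\}$, define
$$F(z)=ZW^T(WW^T)^{-1}W.$$
Discard $\Sigma$ if $U$ is empty. By choosing a basis among the rows of $\mathbf{SC}X$, we see that each nonzero point of $\mathcal T$ equals $F(z)$ for some $\Sigma$ and some real $z\in U$.

The Zariski closure $\mathcal V$ of $F(U)$ is irreducible, of dimension $d\le n$. Over a dense open subset of $\mathcal V$, the fibers of $F$ are nonempty and of pure dimension $n-d$. A generic affine subspace $\Gamma$ of codimension $d$ meets $\mathcal V$ in $\deg\mathcal V$ points, all in that subset. A generic affine subspace $\Gamma'\subset\mathbb C^n$ of codimension $n-d$ then meets each of their fibers in a finite nonempty set.

Consider the following system in $(P,z)\in\mathbb C^{m\times j}\times\mathbb C^n$:
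$$PWW^T=ZW^T,\qquad PW\in\Gamma,\qquad z\in\Gamma'.$$
It has $mj+n$ equations, each of degree at most one in $P$ and at most two in $z$. For $z\in U$, the first group of equations determines $P$ and gives $PW=F(z)$. So there are finitely many solutions with $z\in U$, and at least $\deg\mathcal V$ of them. They are isolated because $U$ is open. Therefore
$$\deg\mathcal V\le2^n\binom{mj+n}{n}\le e^{C\Lambda}.$$

Take an $\epsilon\varrho$-separated subset of $\mathcal T\cap\mathcal V$. The open balls of radius $\epsilon\varrho/2$ about its points are disjoint, and all lie in a ball of radius $5\varrho/2$ about any one of these points. By the volume bounds, the subset has at most $\deg(\mathcal V)(5/\epsilon)^{2n}$ points. A maximal such subset is a net. Taking the union over the at most $2^n$ sets $\Sigma$, and adding the point $0$, proves the lemma. ∎

Every $\Pi\in\mathcal P$ has rank at most $m'$. Hence
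$$\mathbb E\|AX\Pi\|_F^2=m\|X\Pi\|_F^2\le s_0^2:=m\sum_{j\le m'}\sigma_j^2.$$
Let $A'$ be an independent copy of $A$. Then $G=(A+A')/\sqrt2$ and $G'=(A-A')/\sqrt2$ are independent standard Gaussian matrices. By Jensen's inequality,
$$\mathbb E R(A;X)^2-s_0^2\le\mathbb E\sup_\Pi\big(\|AX\Pi\|_F^2-\|A'X\Pi\|_F^2\big)=2\,\mathbb E\sup_\Pi\langle GX\Pi,G'X\rangle.$$

Condition on $G$, and use Lemma A.4 with $Z=GX$ and $\varrho=R(G;X)$. The centered Gaussian process $E\mapsto\langle E,G'X\rangle$ on $\mathcal T$ has increments with standard deviation at most $\sigma_1\|E-E'\|_F$. Dudley's entropy inequality [15] bounds its expected supremum by
$$C\sigma_1\varrho\int_0^1\sqrt{C\Lambda+2n\log(1/\epsilon)}\,d\epsilon\le C\sigma_1\varrho\sqrt\Lambda.$$

Thus $\nu=(\mathbb ER(A;X)^2)^{1/2}$ satisfies $\nu^2\le s_0^2+C\sigma_1\sqrt\Lambda\,\nu$. It follows that
$$\mathbb ER(A;X)\le\nu\le s_0+C\sigma_1\sqrt\Lambda.$$
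The function $A\mapsto R(A;X)$ is $\sigma_1$-Lipschitz, so Gaussian concentration completes the proof. ∎

### D. Proof of Corollary III.1

Write $R=R(A;\mathrm{Id})$. For a lower bound, let $\mathbf C$ have first row $a_1$, and let $\mathbf S$ select its first $m'$ rows. Almost surely these span an $m'$-dimensional space. This space contains $a_1$ and is independent of the other rows of $A$. So $R^2$ is at least a chi-squared variable with $n+(m-1)m'\ge\max(n,mm')$ degrees of freedom.

Combine this with Theorem III.1 for $u=n$. With probability at least $1-Ce^{-cn}$,
$$\max(\sqrt n,\sqrt{mm'})-\tfrac12\sqrt n\le R\le\sqrt{mm'}+C\sqrt\Lambda,\qquad \big|\|A\|_F-\sqrt{mn}\big|\le\tfrac12\sqrt n.$$
Since $n\log2\le\Lambda\le n+mm'$, dividing by $\|A\|_F$ gives the first two assertions.

For the last assertion, choose $m_0$ so that $C\sqrt{\log(2+m)/m}\le\epsilon/10$ for all $m\ge m_0$. Apply Theorem III.1 with $u=\epsilon^2mn/200$. Except with probability $3e^{-c\epsilon^2mn}$,
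$$R\le\sqrt{mn}\big(\sqrt{m'/n}+\epsilon/5\big),\qquad \|A\|_F\ge\frac{\sqrt{mn}}{1+\epsilon/10}.$$
On this event, $1-\mathcal E_{m'}(A)\le(\sqrt{m'/n}+\epsilon/3)^2<m'/n+\epsilon$. ∎

## References

[1] S. Jain and J. Haupt, "On convolutional approximations to linear dimensionality reduction operators for large-scale data processing," arXiv:1502.07017, 2015.

[2] A. S. Bandeira, M. Charikar, A. Singer, and A. Zhu, "Multireference alignment using semidefinite programming," in *Proc. ITCS*, 2014.

[3] E. Romanov, T. Bendory, and O. Ordentlich, "Multi-reference alignment in high dimensions: Sample complexity and phase transition," arXiv:2007.11482, 2020.

[4] D. Cifuentes and Z. Li, "On the exactness of non-unique game SDP over finite groups," arXiv:2611.36591, 2026.

[5] R. Zheng and K. Zhang, "Two sharp thresholds in cyclic multireference alignment: Shift recovery and SDP tightness," arXiv:2612.24913, 2026.

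[6] A. Balanov, W. Huleihel, and T. Bendory, "Einstein from noise: Statistical analysis," arXiv:2407.05277, 2024.

[7] D. Achlioptas and A. Coja-Oghlan, "Algorithmic barriers from phase transitions," in *Proc. FOCS*, 2008.

[8] A. M. Frieze, "On the independence number of random graphs," *Discrete Math.*, vol. 81, 1990.

[9] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[10] H. Du, S. Gong, and R. Huang, "The algorithmic phase transition of random graph alignment problem," *Probab. Theory Related Fields*, 2025.

[11] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[12] Y. Zhang and J. Kileel, "Covering number of real algebraic varieties and beyond: Improved bounds and applications," arXiv:2311.05116, 2023.

[13] J. W. Demmel, "The probability that a numerical analysis problem is difficult," *Math. Comp.*, vol. 50, 1988.

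[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[16] A. Morgan and A. Sommese, "A homotopy for solving general polynomial systems that respects $m$-homogeneous structures," *Appl. Math. Comput.*, vol. 24, 1987.

[17] E. M. Chirka, *Complex Analytic Sets*. Kluwer, 1989.
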